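# Equality Constraints and the Max-Min Reformulation of Bilevel Programming Problems

Claude

*Autonomous unpublished manuscript*

In this paper we study the bilevel programming problem (BLPP) with $n$ upper-level variables, $m$ lower-level variables, and a uniformly bounded lower-level feasible region defined by inequalities and $r$ equalities. For $r=0$, Ye (2006) replaced the value function by a max-min function that is Lipschitz without any lower-level constraint qualification. We ask what takes its place when $r>0$. Maximizing a continuous formula over finitely many test points cannot work. We give a topological extension, show that its residual is exactly the distance to data for which the follower's choice is optimal, and bound its Clarke generalized gradient by Fritz John multipliers. Under calmness, this yields a Karush-Kuhn-Tucker (KKT) condition with no lower-level constraint qualification. For generic smooth data with $r\le m$, the new constraints describe the closure of the graph of the lower-level solution map if $r\le1$ or $n\le m-r+3$. For $r\ge3$, $m=r+1$, and large $n$, this fails on an open set of data. On that set it fails for every residual that depends continuously on the data in the $C^1$ norm.

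*Key words:* bilevel programming problems; equality constraints; necessary optimality conditions; nonsmooth analysis; backward error; genericity

*MSC2000 subject classification:* Primary: 90C46, 90C31; secondary: 90C26, 55Q25

**1. Introduction.** Our subject is the bilevel programming problem

$$
\begin{aligned}(\mathrm{BLPP})\quad \min_{x\in X,\ y}\ & F(x,y)\\ \text{s.t.}\ & y\in S(x),\qquad G_k(x,y)\le0\quad k=1,\dots,q,\end{aligned}
$$

in which $S(x)$ is the solution set of

$$
\begin{aligned}(\mathrm P_x)\quad \min_{y\in D}\ & f(x,y)\\ \text{s.t.}\ & g_i(x,y)\le0\quad i=1,\dots,p,\qquad h(x,y)=0.\end{aligned}
$$

Here $X\subset R^n$ and $D\subset R^m$ are closed balls, $h$ takes values in $R^r$, and all functions are continuously differentiable. Any of $p,q,r$ may be zero. We call $d=(f,g,h)$ the *data* and write $Y(x)$ for the feasible region of $(\mathrm P_x)$. We assume that

$$
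Y(x)\subset\operatorname{int}D\quad\forall x\in X, \tag{1}
$$

so that $D$ only expresses uniform boundedness. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the supremum norm on $D$. Smooth means $C^\infty$.

The value function approach of Ye and Zhu [20] expresses lower-level optimality as $f(x,y)\le V(x)$, where $V(x)$ is the optimal value of $(\mathrm P_x)$. To make $V$ Lipschitz, one imposes the Mangasarian-Fromovitz constraint qualification (MFCQ), as in Gauvin and Dubeau [7], or a weaker qualification, as in Guo et al. [10]. Lower-level regularity at every $x$ is a real restriction; see Jongen and Shikhman [13] and Jiang et al. [12].

For $r=0$, Ye [19] avoided this restriction by using the function $\max_{z\in D}\sigma(x,y,z)$, where

$$
\sigma(x,y,z):=\min\{f(x,y)-f(x,z),\,-g_1(x,z),\dots,-g_p(x,z)\}.
$$

This function is always Lipschitz, and its generalized gradient is bounded by lower-level Fritz John multipliers [19, Proposition 2.2].

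Equality constraints are omitted in [19] as a routine extension. The polarity arguments of that paper do carry over, but the function itself has no evident counterpart. If each equality is split into two inequalities, then $\sigma\le0$ everywhere, and lower-level optimality is lost. If the maximum is restricted to $h(x,z)=0$, Lipschitz continuity is lost (Example 3.1). Penalty terms do not help either (Proposition 2.1).

Our aim is to find the counterpart and to determine how much of the theory survives. In §2 we define it and identify its residual with a backward error, which makes the definition canonical. In §3 we prove the gradient estimate and a KKT condition under calmness, with no assumption on the rank of $\nabla_yh$. In §4 we ask whether the reformulation is exact, up to closure, for generic smooth data. When $r\le m$, it is so if $r\le1$ or $n\le m-r+3$. For $r\ge3$, $m=r+1$, and large $n$, there is an open set of problems whose optimal value drops by one under arbitrarily $C^1$-small perturbations. No reformulation that is continuous in the data is exact on that set.

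Our definition adapts the robustness of a system of equations, studied by Edelsbrunner et al. [4] and, with inequalities, by Franek and Krčál [6]. The gradient estimate uses a deformation of the kind familiar in minimax theory (Rabinowitz [16]). The closest predecessor of our generic result is the closure theorem of Günzel et al. [9] for generalized semi-infinite programs. Generic bilevel problems with a scalar upper-level variable are analyzed in [13] and in Ke et al. [14].

**2. A single-level problem for equality constraints.** We first explain why a new construction is needed. For smooth data, let $J(z)$ list $z$ and the derivatives of $d$ at $(x,z)$ up to a fixed order. A *pointwise test* is a rule of the form

$$
\theta(d,x,y)=\sup_{z_1,\dots,z_l\in D}\Sigma\big(J(y),J(z_1),\dots,J(z_l)\big),
$$

with $\Sigma$ continuous. Ye's function is such a test. With equality constraints, $Y(x)$ normally has empty interior, and then these tests cannot distinguish local from global minimizers.

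**Proposition 2.1.** *Suppose that a pointwise test is nonpositive for all smooth data whenever $y\in S(x)$. Then it is also nonpositive whenever $Y(x)$ has empty interior and $y$ is a local minimizer of $(\mathrm P_x)$.*

**Proof.** Suppose that $\Sigma>0$ at some $z_1,\dots,z_l$. By continuity we may move these points off $Y(x)$. The closure of $\{z\in Y(x): f(x,z)<f(x,y)\}$ then contains none of $y,z_1,\dots,z_l$. Add to $f$ a smooth nonnegative function that is large on this closure and vanishes near those points. Now $y\in S(x)$, while the value of $\Sigma$ is unchanged, a contradiction. □

Instead of testing points, we measure how much the equations must change to eliminate all competitors of $y$.

**Definition 2.1.** Let $\sigma\colon D\to R$ and $h\colon D\to R^r$ be continuous. A *witness* for $\varepsilon>0$ is a continuous map $e\colon D\to R^r$ such that

$$
\|e\|<\varepsilon,\qquad h(z)\ne e(z)\ \text{ whenever }\ \sigma(z)\ge\varepsilon .
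$$

Let $\Psi(\sigma,h)$ be the infimum of all $\varepsilon>0$ that have a witness, and put

$$
\psi(x,y):=\Psi\big(\sigma(x,y,\cdot),h(x,\cdot)\big).
$$

Every $\varepsilon>\Psi(\sigma,h)$ has a witness, which may be taken smooth because $\{\sigma\ge\varepsilon\}$ is compact. If $y\in S(x)$, then $e=0$ is a witness for every $\varepsilon$, so $\psi(x,y)=0$.

**Lemma 2.1.** (i) $|\Psi(\sigma,h)-\Psi(\tilde\sigma,\tilde h)|\le\max\{\|\sigma-\tilde\sigma\|,\|h-\tilde h\|\}$. *In particular, $\psi$ is Lipschitz on $X\times D$.*

(ii) $\Psi(\sigma\circ\Phi,h\circ\Phi)=\Psi(\sigma,h)$ *for every homeomorphism $\Phi$ of $D$.*

(iii) *If $r=0$, then $\Psi=\max\{0,\max_D\sigma\}$. Hence $\psi$ is Ye's function for $y\in Y(x)$.*

(iv) *If $r=1$, then $\Psi=\max\{0,\mu\}$, where*

$$
\mu=\sup_{c}\ \min\Big\{\min_{0\le t\le1}\sigma(c(t)),\ -h(c(0)),\ h(c(1))\Big\}
$$

*and $c$ ranges over continuous paths in $D$.*

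**Proof.** Let $\delta$ be the right side of (i). If $e$ is a witness for $\varepsilon$ and $(\sigma,h)$, then $e+\tilde h-h$ is one for $\varepsilon+\delta$ and $(\tilde\sigma,\tilde h)$. This proves (i). Parts (ii) and (iii) follow from the definition and from $\sigma(x,y,y)=0$ for $y\in Y(x)$.

For (iv), the intermediate value theorem shows that no $\varepsilon\in(0,\mu)$ has a witness. Now let $\varepsilon>\varepsilon'>\max\{0,\mu\}$. The components of $\{\sigma>\varepsilon'\}$ are relatively open and path connected. On each of them, either $h>-\varepsilon'$ throughout or $h<\varepsilon'$ throughout. Put $e=-\varepsilon'$ or $e=\varepsilon'$ accordingly. Restricting $e$ to $\{\sigma\ge\varepsilon\}$ and extending it by Tietze's theorem gives a witness. □

We can now state the single-level problem:

$$
\begin{aligned}(\mathrm{SP})_\psi\quad\min_{(x,y)\in X\times D}\ &F(x,y)\\ \text{s.t.}\ &\psi(x,y)\le0,\quad g(x,y)\le0,\quad h(x,y)=0,\quad G(x,y)\le0.\end{aligned}
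$$

Its lower-level residual is

$$
\rho(x,y):=\max\{\psi(x,y),\,g_1(x,y),\dots,g_p(x,y),\,|h(x,y)|\}.
$$

A *perturbation* of $(\mathrm P_x)$ adds $C^1$ functions $\Delta f,\Delta g,\Delta h$ on $D$ to its data. Its *size* is

$$
\max\{\max_D\Delta f-\min_D\Delta f,\ \|\Delta g_1\|,\dots,\|\Delta g_p\|,\ \|\Delta h\|\}.
$$

**Theorem 2.1.** *For every $(x,y)\in X\times D$, the residual $\rho(x,y)$ is the infimum of the sizes of those perturbations of $(\mathrm P_x)$ for which $y$ is a global solution. If the data are smooth, smooth perturbations suffice.*

**Proof.** Suppose that $y$ solves a perturbation of size $\delta$. Then $g_i(x,y)\le\delta$ and $|h(x,y)|\le\delta$. The perturbation changes $\sigma$ by at most $\delta$, and the perturbed $\psi$ vanishes at $(x,y)$. Thus $\rho(x,y)\le\delta$ by Lemma 2.1(i).

Conversely, let $\rho(x,y)<\varepsilon<\varepsilon'$, let $e$ be a smooth witness for $\varepsilon$, and put $s(z)=f(x,y)-f(x,z)$. Choose a smooth $\chi\colon D\to[0,1]$ with $\chi(y)=1$ and $\chi=0$ on $\{s\ge\varepsilon\}$. Choose a smooth $\zeta\colon R\to R$ of oscillation at most $\varepsilon'$, with $\zeta(0)=0$ and $\zeta(t)\ge t$ for $t\le\varepsilon$. The perturbation

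$$
\Delta f=\zeta\circ s,\qquad \Delta g_i=\varepsilon(1-2\chi),\qquad \Delta h=-(1-\chi)e-\chi\,h(x,y)
$$

has size at most $\varepsilon'$ and makes $y$ feasible. A feasible $z$ with a smaller perturbed objective would satisfy $\zeta(s(z))<s(z)$, so that $s(z)>\varepsilon$ and $\chi(z)=0$. Feasibility would then give $g_i(x,z)\le-\varepsilon$ and $h(x,z)=e(z)$. This is impossible because $e$ is a witness. □

Call a rule $\theta(d,x,y)\ge0$ a *residual* if, for all data, it vanishes whenever $y\in S(x)$. By Theorem 2.1, every residual that is $L$-Lipschitz in the data, measured by size, satisfies $\theta\le L\rho$. Thus $\rho$ is the largest $1$-Lipschitz residual. We make no algorithmic claim for it: robustness of this kind is in general not computable for odd $r\ge3$ [6].

To compare $(\mathrm{SP})_\psi$ with the BLPP, let $r\ge1$. A zero $z\in\operatorname{int}D$ of $h(x,\cdot)$ is *regular* if $\nabla_yh(x,z)$ has rank $r$. It is *crossing* if some $r-1$ components have independent gradients at $z$ and the remaining component takes both signs on their common zero set in every neighborhood of $z$. Regular zeros are crossing.

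**Lemma 2.2.** *Given a neighborhood of a crossing zero $z$, the equation $h(x,\cdot)=e$ has a solution in it for every continuous $e$ with $\|e\|$ small enough. Consequently, $\sigma(x,y,z)>0$ implies $\psi(x,y)>0$.*

**Proof.** After renumbering, use local coordinates $(a,b)$ with $b=(h_2,\dots,h_r)$. Choose points $(a^\pm,0)$ near $z$ at which $\pm h_1>0$. For small $\eta>0$, each component of $h$ has opposite strict signs on the corresponding pair of faces of the box $[a^-,a^+]\times[-\eta,\eta]^{r-1}$. The same holds for $h-e$ when $\|e\|$ is small. By the Poincaré-Miranda theorem [15], a continuous map with this sign property has a zero in the box. □

**Proposition 2.2.** *If the MFCQ holds at one point of $S(x)$, then $\rho(x,y)=0$ if and only if $y\in S(x)$.*

**Proof.** It suffices to show that $\psi(x,y)>0$ for $y\in Y(x)\setminus S(x)$. Arbitrarily near the given solution, the MFCQ provides a regular zero $z$ with $g(x,z)<0$. We may take $f(x,z)<f(x,y)$, so that $\sigma(x,y,z)>0$. Apply Lemma 2.2, or Lemma 2.1(iii) if $r=0$. □

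**3. KKT conditions under calmness.** In this section $\bar u=(\bar x,\bar y)$ satisfies $\bar x\in\operatorname{int}X$ and $\bar y\in S(\bar x)$. Put

$$
\mathscr L(x,z,\alpha,\gamma,\nu)=\alpha f(x,z)+\gamma^\top g(x,z)+\nu^\top h(x,z).
$$

Let $FJ(\bar x,z)$ be the set of Fritz John multipliers $(\alpha,\gamma,\nu)$, that is,

$$
(\alpha,\gamma)\ge0,\quad \alpha+\sum_i\gamma_i+|\nu|=1,\quad \nabla_y\mathscr L(\bar x,z,\alpha,\gamma,\nu)=0,\quad\gamma^\top g(\bar x,z)=0.
$$

As in [19], define the compact set

$$
W:=\big\{\alpha\nabla f(\bar u)-(\nabla_x\mathscr L(\bar x,z,\alpha,\gamma,\nu),0):\ z\in S(\bar x),\ (\alpha,\gamma,\nu)\in FJ(\bar x,z)\big\}.
$$

Although $\psi$ is an infimum over a function space, its Clarke generalized gradient is controlled by these finite-dimensional data.

**Theorem 3.1.** *With no constraint qualification,*

$$
\partial^\circ\psi(\bar u)\subseteq\operatorname{co}(W\cup\{0\}).
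$$

**Proof.** Fix $v=(v_x,v_y)\in R^{n+m}$ and a number

$$
c>\kappa:=\max\{w^\top v: w\in W\cup\{0\}\}.
$$

We show that $\psi(u+tv)\le\psi(u)+ct$ for $u=(x,y)$ near $\bar u$ and small $t>0$. This gives $\psi^\circ(\bar u;v)\le\kappa$, and the inclusion follows by comparing support functions.

*Step 1: a vector field.* Write $\phi_0(u,z)=f(x,y)-f(x,z)$ and $\phi_i(u,z)=-g_i(x,z)$, so that $\sigma=\min_i\phi_i$. Observe that

$$
S(\bar x)=\{z\in D:\sigma(\bar u,z)\ge0,\ h(\bar x,z)=0\}, \tag{2}
$$

and that $\sigma(\bar u,\cdot)=0$ on this set. For $z\in S(\bar x)$, let $A(z)=\{i:\phi_i(\bar u,z)=0\}$. Let $\phi_i'(z;\xi)$ and $h'(z;\xi)$ denote derivatives at $(\bar u,z)$ in the direction $(v,\xi)$. Then

$$
\max\Big\{\max_{i\in A(z)}\phi_i'(z;\xi),\ |h'(z;\xi)|\Big\}
=\max_{(\lambda,\nu)\in M}\Big[\sum_{i\in A(z)}\lambda_i\phi_i'(z;\xi)-\nu^\top h'(z;\xi)\Big],
$$

where $M=\{(\lambda,\nu):\lambda\ge0,\ \sum_i\lambda_i+|\nu|\le1\}$ is compact and convex.

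By the minimax theorem [17, Corollary 37.3.2], the infimum over $\xi$ commutes with this maximum. For fixed $(\lambda,\nu)$, that infimum is $-\infty$ unless $(\lambda,\nu)$ is a Fritz John multiplier times a number in $[0,1]$. In the latter case it is at most $\kappa$. Hence some $\xi$ satisfies

$$
\phi_i'(z;\xi)<c\quad\forall i\in A(z),\qquad |h'(z;\xi)|<c. \tag{3}
$$

The same $\xi$ works at nearby points of $S(\bar x)$, and (3) is convex in $\xi$. A partition of unity therefore gives a smooth field $\xi(z)$, compactly supported in $\operatorname{int}D$, that satisfies (3) throughout $S(\bar x)$.

*Step 2: deformation of the domain.* For small $t$, the map $\Phi_t(z)=z+t\xi(z)$ is a homeomorphism of $D$. Put

$$
\sigma_t(z)=\sigma(u+tv,\Phi_t(z)),\qquad h_t(z)=h(x+tv_x,\Phi_t(z)).
$$

By Lemma 2.1(ii), $\psi(u+tv)=\Psi(\sigma_t,h_t)$. We claim that on some open neighborhood $\mathcal N$ of $S(\bar x)$,

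$$
\sigma_t\le\sigma_0+ct,\qquad |h_t-h_0|\le ct \tag{4}
$$

for all $u$ near $\bar u$ and small $t>0$.

Otherwise (4) fails along sequences $u_k\to\bar u$, $t_k\downarrow0$, and $z_k\to z\in S(\bar x)$. Along a subsequence, a single index $i$ attains the minimum defining $\sigma(u_k,z_k)$, and $i\in A(z)$. The difference quotients of $\sigma_t$ are at most those of $\phi_i$, which tend to $\phi_i'(z;\xi(z))$. The difference quotients of $h_t$ tend to $h'(z;\xi(z))$. This contradicts (3).

*Step 3: transport of a witness.* By (2) and compactness, there is $\delta>0$ such that, for $u$ near $\bar u$ and small $t$,

$$
\sigma_t(z)\ge0,\quad |h_t(z)|\le\delta\quad\Longrightarrow\quad z\in\mathcal N. \tag{5}
$$

Since $\psi(\bar u)=0$, we may assume that $\psi(u)+ct<\delta$. Take $\varepsilon\in(\psi(u),\delta-ct)$ and a witness $e$ for $\varepsilon$ and $(\sigma_0,h_0)$. Let $\pi$ be the projection onto the ball of radius $ct$ about $0\in R^r$, and put

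$$
e_t=e+\pi\circ(h_t-h_0).
$$

Then $\|e_t\|<\varepsilon+ct$. Suppose that $\sigma_t(z)\ge\varepsilon+ct$ and $h_t(z)=e_t(z)$. By (5), $z\in\mathcal N$. By (4), $\sigma_0(z)\ge\varepsilon$ and $h_0(z)=e(z)$, which is impossible. Thus $e_t$ is a witness for $\varepsilon+ct$. Letting $\varepsilon\downarrow\psi(u)$ completes the proof. □

Theorem 2.1 allows us to state calmness without mentioning $\psi$.

**Definition 3.1.** The BLPP is *calm with respect to its data* at a feasible point $\bar u$ if there is $\mu\ge0$ with the following property. For all $(x,y)$ near $\bar u$ and all $\varepsilon>0$,

$$
F(x,y)\ge F(\bar u)-\mu\varepsilon
$$

whenever $y$ solves a perturbation of $(\mathrm P_x)$ of size at most $\varepsilon$ and $G_k(x,y)\le\varepsilon$ for all $k$.

By Theorem 2.1, this says exactly that $\bar u$ locally minimizes

$$
F+\mu\max\{\rho,G_1,\dots,G_q\}, \tag{6}
$$

which is the exact penalty form of calmness for $(\mathrm{SP})_\psi$.

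**Theorem 3.2.** *Let $\bar u$ be a local solution with $\bar x\in\operatorname{int}X$ at which the BLPP is calm with respect to its data. Then there exist $\lambda^l\ge0$, $z^l\in S(\bar x)$, and $(\alpha^l,\gamma^l,\nu^l)\in FJ(\bar x,z^l)$ for $l=1,\dots,n+1$, and vectors $\eta\in R^p_+$, $\tau\in R^r$, $\beta\in R^q_+$, such that*

$$
\begin{aligned}0={}&\nabla F(\bar u)+\sum_i\eta_i\nabla g_i(\bar u)+\sum_j\tau_j\nabla h_j(\bar u)+\sum_k\beta_k\nabla G_k(\bar u)\\
&+\sum_{l=1}^{n+1}\lambda^l\big[\alpha^l\nabla f(\bar u)-(\nabla_x\mathscr L(\bar x,z^l,\alpha^l,\gamma^l,\nu^l),0)\big],\\
0={}&\eta^\top g(\bar u)=\beta^\top G(\bar u).\end{aligned}
$$

**Proof.** Apply the sum, maximum, and chain rules of Clarke [2, §2.3] at the local minimizer $\bar u$ of (6). By Theorem 3.1, the term arising from $\psi$ lies in the convex cone generated by $W$. This cone is contained in $R^n\times\operatorname{span}\{\nabla_yf(\bar u)\}$, so $n+1$ generators suffice by Carathéodory's theorem. □

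**Example 3.1.** Let $X=[-1/4,1/4]$, $D=[-2,2]$, $p=q=0$, and

$$
F=-x,\qquad f=y(1-y),\qquad h=(y-1)(y^2-x).
$$

Then $S(x)=\{1\}$ for $x<0$, $S(0)=\{0,1\}$, and $S(x)=\{-\sqrt x\}$ for $x>0$. Hence $(0,1)$ is a local solution. For $x>0$, both $-V(x)$ and $\max\{\sigma(x,1,z):h(x,z)=0\}$ equal $\sqrt x+x$, so neither is Lipschitz.

Lemma 2.1(iv), applied to the segment from $-2\sqrt x$ to $-\sqrt x/2$, gives $\psi(x,1)\ge3x/4$. Near $(0,1)$ we also have $|h(x,y)|\ge|y-1|/2$. Since $\psi$ is Lipschitz, it follows that $x\le\mu\rho(x,y)$ there for some $\mu$, and the problem is calm. In the KKT condition, only a multiplier at $z=0$ can balance $\nabla F=(-1,0)$. At that point $\nabla_yh=0$ and $\alpha=0$. Thus abnormal multipliers of the equality constraints cannot be omitted.

**4. BLPP where the data are generic.** In this section $q=0$ and $F$ is any continuous function. Let $\mathcal D$ be the set of smooth data satisfying (1). It is open in $C^\infty(X\times D,R^{1+p+r})$, and it carries the $C^\infty$ topology unless another is named. A property is *generic* if it holds on a countable intersection of open dense subsets of $\mathcal D$. Put

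$$
\Gamma(d)=\{(x,y):x\in X,\ y\in S(x)\},\qquad Z(d)=\{\rho=0\},\qquad \operatorname{val}(d)=\inf_{\Gamma(d)}F,
$$

with $\inf\varnothing=+\infty$. The set $Z(d)$ is closed and contains $\Gamma(d)$. The best one can hope for is therefore $Z(d)=\operatorname{cl}\Gamma(d)$, and in that case we call the reformulation *exact*.

**Proposition 4.1.** *For every $d\in\mathcal D$, the optimal value of $(\mathrm{SP})_\psi$ is the lower limit of $\operatorname{val}(\tilde d)$ as $\tilde d\in\mathcal D$ tends to $d$ uniformly.*

**Proof.** If $d^k\to d$ uniformly and $u^k\in\Gamma(d^k)$, then $\rho(u^k)\to0$ by Theorem 2.1. Hence every cluster point of $u^k$ lies in $Z(d)$. Conversely, the same theorem shows that each point of $Z(d)$ belongs to $\Gamma(\tilde d)$ for smooth $\tilde d$ arbitrarily close to $d$ in the uniform norm. Condition (1) survives small uniform perturbations. □

**Theorem 4.1.** *Let $r\le m$, and suppose that $r\le1$ or $n\le m-r+3$. For generic $d\in\mathcal D$, the reformulation is exact, and for every continuous $F$ one has $\operatorname{val}(\tilde d)\to\operatorname{val}(d)$ as $\tilde d\to d$ uniformly.*

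**Proof.** Let $\mathcal R$ consist of the data such that, for every $x\in X$,

(a) $\operatorname{rank}\nabla_yh\ge r-1$ at every zero of $h(x,\cdot)$;

(b) $\operatorname{rank}\nabla_yh<r$ at no more than $n$ zeros of $h(x,\cdot)$.

These properties are generic by the jet and multijet transversality theorems [8, Chapter II, §4]. Indeed, (a) is automatic for $r\le1$. For $r\ge2$, its failure has codimension $r+2(m-r+2)$, which exceeds $n+m$. A failure of (b) imposes $(n+1)(m+1)$ conditions on the $n+(n+1)m$ variables $x,z_0,\dots,z_n$.

For each open ball $U\subset R^{n+m}$ with rational center and radius, let $\mathcal O_U$ be the set of $d$ such that $\Gamma(\tilde d)$ meets $U$ for all $\tilde d$ uniformly close to $d$. This set is open, so its boundary is closed and nowhere dense. We claim that

$$
d\in\mathcal R,\quad Z(d)\cap U\ne\varnothing\quad\Longrightarrow\quad d\in\operatorname{cl}\mathcal O_U. \tag{7}
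$$

The theorem follows from (7) by the category argument of Fort [5]. If $d\in\mathcal R$ lies on none of the countably many boundaries, then $d\in\mathcal O_U$ for every $U$ that meets $Z(d)$. This gives exactness and $\limsup\operatorname{val}(\tilde d)\le\inf_{Z(d)}F=\operatorname{val}(d)$. Proposition 4.1 supplies the lower limit.

To prove (7), take $(x,y)\in Z(d)\cap U$ and suppress $x$ from the notation. All perturbations below depend only on $z$. Choose $\eta>0$ such that $(x,z)\in U$ whenever $|z-y|\le\eta$. For small $\delta>0$, put

$$
\tilde f=f+\delta|z-y|^2,\qquad \tilde g_i=g_i+\delta\big(|z-y|^2-\eta^2/2\big).
$$

The compact set

$$
C=\{z\in D:|z-y|\ge\eta,\ \tilde f(z)\le f(y),\ \tilde g(z)\le0\}
$$

lies in $O=\{z\in D:\sigma(x,y,z)>0\}$, and $y\notin O$. If $r=0$, both sets are empty because $\psi(x,y)=0$.

Suppose that $r\ge1$. By Lemma 2.2, no zero of $h$ in $O$ is crossing, so by (b) there are only finitely many. Near each of them, (a) provides $r-1$ components with independent gradients. On their common zero set, the remaining component is locally nonnegative or locally nonpositive. Add to that component a small bump function of the same sign, nonzero at the zero in question. With small disjoint supports in $O$, this removes all zeros in $O$. Next add a small affine map vanishing at $y$, so that $y$ becomes a regular zero and no zero appears in $C$. Call the result $\tilde h$.

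The data $\tilde d=(\tilde f,\tilde g,\tilde h)$ can be taken arbitrarily close to $d$ in $C^\infty$. It remains to check that $\tilde d\in\mathcal O_U$. Let $d^k\to\tilde d$ uniformly. Since $\tilde g(y)<0$ and $y$ is a regular zero, Lemma 2.2 gives points $y^k\to y$ that are lower-level feasible for $d^k$ at $x$; for $r=0$, take $y^k=y$. These lower-level problems therefore have solutions. Every cluster point $z$ of such solutions is feasible for $\tilde d$ and satisfies $\tilde f(z)\le f(y)$. It cannot lie in $C$, so $|z-y|<\eta$. Hence $\Gamma(d^k)$ meets $U$ for large $k$. □

This proof removes the competitors of $y$ by perturbations that are small in $C^\infty$, whereas $\psi=0$ only provides perturbations that are uniformly small. Coffman and Lebl [3, Question 4.3] raised the closely related question of removing isolated zeros smoothly. We need an example in which the two kinds of removal differ. Write $z=(t,w,s)\in R\times R^2\times R$, identify $R^3$ with $R\times\mathbb C$, and put

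$$
a=s^2|w|^2-(s^2-|w|^2)^2,\qquad b=s(s^2-|w|^2),
$$

$$
H(t,w,s)=\big(t^2-a,\ (w_1+\mathrm i\,sw_2)(t+\mathrm i\,b)\big).
$$

Let $\mathbb B$ be the closed unit ball in the variables $(w,s)$.

**Lemma 4.1.** (i) *The origin is the only zero of $H$.*

(ii) *There are smooth maps without zeros that are arbitrarily $C^1$-close to $H$ and equal $H$ outside an arbitrarily small neighborhood of the origin.*

(iii) *Every map sufficiently $C^2$-close to $H$ on $[-1,1]\times\mathbb B$ has a zero there.*

**Proof.** Suppose that $H=0$ and $(w,s)\ne0$. From $a=t^2\ge0$ we get $s\ne0$ and $w\ne0$, and hence $t=b=0$. Then $s^2=|w|^2$ and $a=s^4>0$, a contradiction. If $(w,s)=0$, then $t=0$. This proves (i).

Maps from $S^3$ to $S^2$ are classified up to homotopy by their integer Hopf invariant. A reflection of $S^3$ changes its sign, and a reflection of $S^2$ preserves it [11, §4.B]. Replacing $s$ by $-s$ conjugates the complex component of $H$ and leaves the real one unchanged. Hence $H/|H|$ has Hopf invariant zero on every sphere about the origin. For each $\varepsilon>0$ there is therefore a smooth map $\hat H$ without zeros that equals $H$ for $|z|\ge\varepsilon$.

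We now damp $\hat H$; compare Simon and Titus [18] for vector fields. Let $\chi$ be smooth with values in $[0,1]$, zero for $|z|\le1$ and one for $|z|\ge2$. For $0<\eta<1$, the map

$$
\big(\eta+(1-\eta)\chi(z/\varepsilon)\big)\hat H(z)
$$

has no zeros and equals $H$ for $|z|\ge2\varepsilon$. Since $H=O(|z|^2)$, its $C^1$ distance from $H$ is $O(\varepsilon)$ once $\eta$ is small enough. This proves (ii).

For (iii), suppose that a map $C^2$-close to $H$ has no zeros. Over $\partial\mathbb B$, the linear homotopy from this map to $H$ has no zeros either. Attach a collar carrying that homotopy to $\mathbb B$. We obtain a ball $\mathbb B'$ and a continuous map $(K_1,K_2)\colon[-1,1]\times\mathbb B'\to R\times\mathbb C$ without zeros that equals $H$ over the boundary sphere. Moreover, $K_1$ is strictly convex in $t$, and it is positive at $t=\pm1$ because $a\le1/4$ on $\mathbb B$.

On the closed set $A=\{\min_tK_1\le0\}\subset\mathbb B'$, the roots $t_-\le t_+$ of $K_1$ are continuous, and they coincide on the relative boundary of $A$. Let $\omega_\pm$ be the values of $K_2/|K_2|$ at these roots. The function equal to $\omega_-/\omega_+$ on $A$ and to $1$ elsewhere is continuous. It therefore equals $\exp(\mathrm i\vartheta)$ for a continuous $\vartheta\colon\mathbb B'\to R$, which we normalize to vanish at the boundary point $s=1$. Define

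$$
E=\begin{cases}(1,0)&\text{if }\vartheta\le0,\\ \big(\cos(\vartheta/2),\ \omega_+\sin(\vartheta/2)\big)&\text{if }0<\vartheta<2\pi,\\ (-1,0)&\text{if }\vartheta\ge2\pi.\end{cases}
$$

The middle case occurs only in $A$, so $E\colon\mathbb B'\to S^2$ is well defined and continuous. Its restriction to the boundary sphere must have degree zero.

On that sphere, $a=-5s^4+5s^2-1$ and $b=s(2s^2-1)$. Thus $A$ meets the sphere in two bands around $s=\pm2^{-1/2}$, which avoid the poles and the equator. On these bands

$$
\frac{\omega_-}{\omega_+}=\frac{-\sqrt a+\mathrm ib}{\sqrt a+\mathrm ib}=\exp\big(\mathrm i(\pi-2\varphi)\big),\qquad \varphi=\arg(\sqrt a+\mathrm ib)\in[-\pi/2,\pi/2].
$$

As $s$ decreases across either band, $b$ passes from positive to negative. Consequently $\vartheta=\pi-2\varphi$ on the northern band, $\vartheta=0$ to its north, and $\vartheta\ge2\pi$ to its south.

The value $(0,1)$ of $E$ therefore has exactly one preimage on the sphere, namely $s=2^{-1/2}$, $w=(2^{-1/2},0)$. There $\vartheta$ depends only on $s$ and has a nonzero derivative, while $\arg\omega_+$ has a nonzero derivative along the circle of latitude. The degree is thus $\pm1$, a contradiction. □

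Upper-level variables make such a zero unavoidable, and this leads to the following theorem.

**Theorem 4.2.** *Let $r\ge3$, $m=r+1$, and $p\ge0$, and let $n$ be sufficiently large. There are balls $X,D$, a smooth $F$, and a nonempty open set $\mathcal U\subset\mathcal D$ such that for every $d\in\mathcal U$:*

(i) $\operatorname{val}(d)=1$, *whereas the optimal value of $(\mathrm{SP})_\psi$ is $0$;*

(ii) *there are $d^k\in\mathcal D$ converging to $d$ in $C^1$ with $\operatorname{val}(d^k)=0$;*

(iii) *every residual that is continuous in the data for the $C^1$ norm vanishes at a point $(\bar x,\bar y)\notin\operatorname{cl}\Gamma(d)$ with $\bar y\in Y(\bar x)$.*

**Proof.** Write $z=(t,w,s,z')$ with $z'\in R^{r-3}$, and put $H^r(z)=(H(t,w,s),z')$. Let $D$ and $D_0$ be the closed balls of radii $6$ and $2$ about the origin, and let $D_1$ be a closed unit ball whose center has norm $4$. Choose a smooth map $H^*$ that equals $H^r$ outside $\operatorname{int}D_1$ and has a regular zero at the center of $D_1$. Choose a smooth $\chi\colon D\to[0,1]$ that is zero on $D_0$ and one on $D_1$.

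By Lemma 4.1(i) and the Łojasiewicz inequality [1, §2.6], there are $c>0$ and an integer $N\ge2$ such that

$$
|H^r(z)|\ge c|z|^N\quad\forall z\in D_0. \tag{8}
$$

Let $x$ be the coefficient vector of a polynomial map $P_x\colon R^m\to R^r$ of degree less than $N$. For larger $n$, add variables that do not enter the model and set them to zero when choosing $\bar x$ below. Define

$$
F=1-\chi,\qquad f^0=\chi,\qquad g_i^0=-1,\qquad h^0(x,z)=H^*(z)+P_x(z).
$$

Take $X$ to be a small ball about the origin, and then take $\mathcal U$ to be a sufficiently small $C^N$ neighborhood of $(f^0,g^0,h^0)$.

Let $d\in\mathcal U$ and $x\in X$. The inequalities are inactive, and all zeros of $h(x,\cdot)$ lie in $D_0\cup D_1$, so (1) holds. There is a zero in $D_1$ by Lemma 2.2. There is also one in $D_0$. Indeed, the last $r-3$ equations determine $z'$ as a $C^2$-small function of $(t,w,s)\in[-1,1]\times\mathbb B$, and after substitution Lemma 4.1(iii) applies to the first three. Since $f$ is smaller on $D_0$ than on $D_1$, we have $\varnothing\ne S(x)\subset D_0$. Hence $\operatorname{val}(d)=1$.

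Let $T(x)$ be the coefficient vector of the Taylor polynomial of degree $N-1$ of $(h-h^0)(x,\cdot)$ at the origin. The continuous map $-T$ sends $X$ into itself, so it has a fixed point $\bar x$ by Brouwer's theorem. On $D_0$, the map $\Delta=h(\bar x,\cdot)-H^r$ has vanishing derivatives of order less than $N$ at the origin and uniformly small derivatives of order $N$. Thus

$$
|\Delta(z)|\le\tfrac c2|z|^N,\qquad \nabla\Delta(z)=O(|z|^{N-1}).
$$

By (8), the origin is the only zero of $h(\bar x,\cdot)$ in $D_0$.

Cut off $\Delta$ in a ball of small radius $\varepsilon$ about the origin. This changes $h(\bar x,\cdot)$ by $O(\varepsilon^{N-1})$ in $C^1$, creates no new zero by (8), and makes the map equal to $H^r$ near the origin. Now remove the zero there by adding the perturbation of Lemma 4.1(ii), multiplied by a cutoff in $z'$ that equals one at $z'=0$. Adding the same corrections for every $x$ gives data $d^k\in\mathcal D$ converging to $d$ in $C^1$, whose lower-level feasible region at $\bar x$ is exactly $Y(\bar x)\cap D_1$.

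Let $\bar y$ minimize $f(\bar x,\cdot)$ on this nonempty compact set. Then $(\bar x,\bar y)\in\Gamma(d^k)$ for every $k$, and $F(\bar x,\bar y)=0$. This proves (ii), and Proposition 4.1 completes (i). Every residual vanishes at $(d^k,\bar x,\bar y)$, so a $C^1$-continuous one vanishes at $(d,\bar x,\bar y)$. Since $\operatorname{cl}\Gamma(d)\subset X\times D_0$, part (iii) follows. □

Theorems 4.1 and 4.2 do not cover all dimensions. In particular, we do not know whether the reformulation is generically exact when $r=2\le m$ and $n>m+1$. The results of §§2 and 3 carry no restriction on the dimensions.

**References**

[1] Bochnak, J., M. Coste, M.-F. Roy. 1998. *Real Algebraic Geometry*. Springer, Berlin, Germany.

[2] Clarke, F. H. 1983. *Optimization and Nonsmooth Analysis*. Wiley-Interscience, New York.

[3] Coffman, A., J. Lebl. 2017. Removing isolated zeroes by homotopy. arXiv:1712.01787.

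[4] Edelsbrunner, H., D. Morozov, A. Patel. 2011. Quantifying transversality by measuring the robustness of intersections. *Found. Comput. Math.* **11** 345–361.

[5] Fort, M. K., Jr. 1951. Points of continuity of semi-continuous functions. *Publ. Math. Debrecen* **2** 100–102.

[6] Franek, P., M. Krčál. 2015. Robust satisfiability of systems of equations. *J. ACM* **62**(4) Article 26.

[7] Gauvin, J., F. Dubeau. 1982. Differential properties of the marginal function in mathematical programming. *Math. Programming Stud.* **19** 101–119.

[8] Golubitsky, M., V. Guillemin. 1973. *Stable Mappings and Their Singularities*. Springer, New York.

[9] Günzel, H., H. Th. Jongen, O. Stein. 2007. On the closure of the feasible set in generalized semi-infinite programming. *Central Eur. J. Oper. Res.* **15** 271–280.

[10] Guo, L., G.-H. Lin, J. J. Ye, J. Zhang. 2014. Sensitivity analysis of the value function for parametric mathematical programs with equilibrium constraints. *SIAM J. Optim.* **24** 1206–1237.

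[11] Hatcher, A. 2002. *Algebraic Topology*. Cambridge University Press, Cambridge, UK.

[12] Jiang, X., C. He, M. Hong, S. Zhang. 2026. On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem. arXiv:2605.14409.

[13] Jongen, H. Th., V. Shikhman. 2012. Bilevel optimization: On the structure of the feasible set. *Math. Programming* **136** 65–89.

[14] Ke, R., W. Yao, J. J. Ye, J. Zhang. 2022. Generic property of the partial calmness condition for bilevel programming problems. *SIAM J. Optim.* **32** 604–634.

[15] Kulpa, W. 1997. The Poincaré-Miranda theorem. *Amer. Math. Monthly* **104** 545–550.

[16] Rabinowitz, P. H. 1986. *Minimax Methods in Critical Point Theory with Applications to Differential Equations*. American Mathematical Society, Providence, RI.

[17] Rockafellar, R. T. 1970. *Convex Analysis*. Princeton University Press, Princeton, NJ.

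[18] Simon, C. P., C. J. Titus. 1975. Removing index-zero singularities with $C^1$ perturbations. *Dynamical Systems, Warwick 1974. Lecture Notes in Mathematics* **468**. Springer, Berlin, Germany, 278–286.

[19] Ye, J. J. 2006. Constraint qualifications and KKT conditions for bilevel programming problems. *Math. Oper. Res.* **31** 811–824.

[20] Ye, J. J., D. L. Zhu. 1995. Optimality conditions for bilevel programming problems. *Optimization* **33** 9–27.
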